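# HIGHER-ORDER KUHN-TUCKER NORMAL FORMS FOR GENERIC SMOOTH VECTOR OPTIMIZATION AND THE REGULARITY OF FIBERS OF GENERAL PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Finite-dimensional vector optimization problems with $C^\infty$ data and an $\ell$-dimensional objective space are considered, where the cones are products of half-lines, Lorentz cones and positive semidefinite cones. For almost every linear perturbation of the objective and shift of the constraint, the problem is shown to be smoothly equivalent, near every point, to its Taylor polynomial of degree $\ell+1$. The equivalence preserves the cones and keeps the objective and the constraint separated, and the degree cannot be lowered in general. For these perturbed problems, when the constraint cone has interior points, the higher-order Kuhn-Tucker conditions with $M$-tangent derivatives are necessary and sufficient for local weak minimality, without convexity. The proof rests on an annihilation theorem for integral closures of modules. Its complex version proves a conjecture of Beheshti and Eisenbud: every fiber of a general projection of a smooth complex projective $n$-fold to $\mathbb P^{n+c}$, $c\ge1$, has Castelnuovo-Mumford regularity at most $n/c+1$.

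**Key words:** *vector optimization, higher-order Kuhn-Tucker condition, normal form, integral closure, general projection*

**Mathematics Subject Classification:** *90C29, 90C46, 58K40, 13B22, 14N05*

## 1 Introduction

Optimality conditions for vector and set-valued problems are now available in every order. Jahn, Khan and Zeilinger [11] obtained second-order conditions by means of epiderivatives. Li, Teo and Yang [14] gave Fritz John conditions of arbitrary order. Xu and Peng [24] introduced the $m^{th}$-order $M$-tangent derivative and proved Kuhn-Tucker conditions in which the objective and the constraint are differentiated separately. However, their necessary conditions form an infinite hierarchy, and their sufficient condition requires convexity. It is natural to ask how many derivatives of the data the hierarchy really depends on, and whether it is complete for nonconvex problems.

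For one objective the generic answer is classical. Spingarn and Rockafellar [21] showed that second-order conditions suffice after almost every linear perturbation of the objective and shift of the constraints. Drusvyatskiy, Ioffe and Lewis [4] obtained such results for semialgebraic problems. In nonlinear programming the Morse lemma says more, since it makes the problem polynomial in suitable coordinates [12].

Smale [20] proposed a Morse theory for several objectives. Wan [23] stratified the local Pareto optima of typical maps. Hamada and Ichiki [9] studied linear perturbations of strongly convex problems, and Hamada, Hayano and Teramoto [8] classified constraint maps of small codimension. Mather [16] proved that a stable germ with $\ell$-dimensional target is determined by its $(\ell+1)$-jet. But his equivalence does not respect an ordering cone, and stable maps are not dense outside the nice dimensions [17].

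On the other hand, the same obstacle occurs in projective geometry. Mather [18] proved that a fiber of a general projection of a smooth $n$-fold to $\mathbb P^{n+c}$ has at most $n/c+1$ points. The same bound holds for the length of a curvilinear fiber (see also Ran [19]), but Lazarsfeld showed that it fails for the length of arbitrary fibers (see [1]). Beheshti and Eisenbud [1] bounded a substitute for the length, and noted that they knew no bound for the length itself in terms of $n$ and $c$. They conjectured that $n/c+1$ always bounds the regularity of the fiber [1, Conjecture 1.3].

The aim of this paper is to answer both questions by one method. We attach a module to the Kuhn-Tucker system and show that, after almost every perturbation, its integral closure has codimension at most $\ell$. We then prove that the codimension of the integral closure controls the module itself. For $C^\infty$ data in finite dimensions and the cones of conic programming, this gives a normal form of degree $\ell+1$ at every point (Theorem 4.2). If the constraint cone has interior points, it also gives a necessary and sufficient Kuhn-Tucker condition (Theorem 4.4). For holomorphic data it gives the conjectured regularity bound (Theorem 5.1).

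Several ideas are borrowed. Proposition 3.5 is a version of Teissier's idealistic Bertini theorem [22]; see Gaffney [7] for modules. The use of Sard's theorem and of an invariant subspace in Proposition 3.7 follows [18, 1]. The Koszul complex in Proposition 3.3 comes from the proofs of the Briançon-Skoda theorem [3] by Lipman [15] and Ein and Lazarsfeld [5]. To our knowledge, the estimate in Proposition 3.3 and the theorems deduced from it are new.

## 2 Basic Concepts

Let $Y$ and $Z$ be Euclidean spaces, $\ell=\dim Y\ge1$, $W=Y\times Z$ and $N=\dim W$. The cone $C\subset Y$ is a finite product of half-lines $\mathbb R_+\subset\mathbb R$, Lorentz cones and cones of real positive semidefinite matrices, each in its natural space. The cone $D\subset Z$ is a product of the same kind, in which factors $\{0\}\subset\mathbb R$ are also allowed. We put $K=C\times D$ and denote dual cones by $C^*,D^*,K^*$.

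**Definition 2.1.** Let $\mathfrak g\subset\operatorname{End}(W)$ be the Lie algebra of block diagonal maps with the following blocks:

- multiplication by a scalar on a one-dimensional factor;
- a scalar plus a $\beta$-skew map on a Lorentz factor with Lorentz form $\beta$;
- a map $w\mapsto Aw+wA^T$ on a matrix factor.

The connected group with Lie algebra $\mathfrak g$ is denoted by $\mathcal G$.

**Remark 2.2.** The group $\mathcal G$ preserves every factor of $K$. For $w\in-K$ and $\lambda\in K^*$, the complementarity condition $\langle\lambda,w\rangle=0$ is equivalent to $\langle\lambda,\mathfrak gw\rangle=0$. Indeed, the former makes $\tau\mapsto\langle\lambda,e^{\tau A}w\rangle$ maximal at $\tau=0$ for every $A\in\mathfrak g$. Conversely, $\mathfrak g$ contains the identity.

**Definition 2.3** ([24])**.** Let $F:\mathbb R^n\to2^Y$, $\hat y\in F(\hat x)$ and $\operatorname{epi}F=\{(x,y):y\in F(x)+C\}$. The $m^{th}$-order $M$-tangent derivative is defined as follows. One has
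$$v\in M^{(m)}F(\hat x,\hat y,u_1,v_1,\dots,u_{m-1},v_{m-1})(u)$$
if for all $t_j\to0^+$ and $u_j'\to u$ there are $v_j'\to v$ such that, for large $j$,
$$(\hat x,\hat y)+\sum_{i=1}^{m-1}t_j^i(u_i,v_i)+t_j^m(u_j',v_j')\in\operatorname{epi}F.$$
For maps into $Z$, the cone $D$ replaces $C$.

Let $R$ be the localization of $\mathbb C[x_1,\dots,x_n]$ at the origin, with maximal ideal $\mathfrak m$. An element $h$ of a ring is integral over an ideal $I$ if $h^q+a_1h^{q-1}+\dots+a_q=0$ for some $q\ge1$ and $a_i\in I^i$. Such elements form an ideal $\overline I$.

**Definition 2.4** ([7, 10])**.** For $u\in R^N$ put $\langle\lambda,u\rangle=\sum\lambda_iu_i\in R[\lambda_1,\dots,\lambda_N]$. The integral closure $\overline{\mathcal M}$ of a submodule $\mathcal M\subset R^N$ consists of all $u$ such that $\langle\lambda,u\rangle$ is integral over the ideal generated by $\langle\lambda,\mathcal M\rangle$. It is a submodule containing $\mathcal M$.

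**Remark 2.5.** Besides resolution of singularities, the following standard results will be used.

(a) Let $I$ be an ideal of a Noetherian domain. An element lies in $\overline I$ if and only if it lies in $I\mathcal O$ for every discrete valuation ring $\mathcal O$ between the domain and its fraction field. For a fixed nonzero $I$, finitely many such rings suffice [10, Theorems 6.8.3 and 10.2.2].

(b) Let $\rho$ be a surjective projective morphism from a smooth complex variety with canonical bundle $\omega$. If a line bundle $\mathcal H$ is globally generated and is big on the generic fiber, then $R^q\rho_*(\omega\otimes\mathcal H)=0$ for $q>0$ [13, Theorem 1-2-3]. In particular, a projective birational morphism of smooth varieties does not change the cohomology of the canonical bundle.

(c) Let $n\ge2$, and let $\mathcal M_0\ne R^N$ be a submodule of finite codimension generated by the columns of an $N\times(N+n-1)$ matrix. Let $J$ be the ideal of maximal minors. The Eagon-Northcott complex resolves $R/J$, and its dual gives
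$$\operatorname{Ext}^n_R(R/J,R)\cong\operatorname{Sym}^{n-1}(R^N/\mathcal M_0)$$
[6, Section A2.6]. Since $\operatorname{Ext}^n_R(\cdot,R)$ is a duality on modules of finite length, the annihilator of this symmetric power is $J$. By Cramer's rule, $JR^N\subset\mathcal M_0$.

## 3 The Kuhn-Tucker Module

In this section the field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. For $\mathbb K=\mathbb R$, smooth means $C^\infty$. For $\mathbb K=\mathbb C$, it means holomorphic, and $Y,Z,\mathfrak g$ are complexified.

Let $X\subset\mathbb K^r$ be a smooth submanifold of dimension $n\ge1$, and let $f:X\to Y$ and $g:X\to Z$ be smooth. For a linear map $L:\mathbb K^r\to Y$, a vector $b\in Z$ and a level $\hat y\in Y$, put
$$P(x)=\big(f(x)+Lx-\hat y,\ g(x)+b\big).\tag{3.1}$$
"Almost every" refers to Lebesgue measure on the space of pairs $(L,b)$.

**Definition 3.1.** Let $\mathcal E$ be the ring of germs of smooth functions at $\hat x\in X$, with maximal ideal $\mathfrak n$. In local coordinates centered at $\hat x$, the *Kuhn-Tucker module* is
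$$\mathcal K(P)=\{P'\xi+AP:\ \xi\in\mathcal E^n,\ A\in\mathfrak g\otimes\mathcal E\}\subset\mathcal E^N .$$
The *Kuhn-Tucker order* $o(\hat x,\hat y)$ is the least integer $j\ge0$ with $\mathfrak n^j\mathcal E^N\subset\mathcal K(P)$. It is $\infty$ if there is no such integer.

For a complex polynomial map $T$, the same formula with $R$ in place of $\mathcal E$ defines a module $\mathcal K_R(T)\subset R^N$.

**Remark 3.2.** By Nakayama's lemma, $o(\hat x,\hat y)\ge1$ exactly when the Fritz John equations
$$P'(\hat x)^T\lambda=0,\qquad\langle\lambda,\mathfrak gP(\hat x)\rangle=0$$
have a solution $\lambda\ne0$. The inequality $o(\hat x,\hat y)\le j$ means that, for each monomial $x^\alpha$ of degree $j$ and each $i$, there is an identity
$$x^\alpha\lambda_i=\langle\lambda,P'(x)\xi(x)\rangle+\langle\lambda,A(x)P(x)\rangle .$$
Thus $x^\alpha\lambda_i$ is an exact combination of the stationarity and complementarity residuals.

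The following algebraic property is the main tool of the paper.

**Proposition 3.3.** *Let $\mathcal M\subset R^N$ be a submodule of finite codimension, and let $\nu=\dim_{\mathbb C}R^N/\overline{\mathcal M}$. Then $\mathfrak m^\nu R^N\subset\mathcal M$.*

*Proof.* If $n=1$, the Smith normal form shows that $\overline{\mathcal M}=\mathcal M$, and the assertion follows. Let $n\ge2$. The $\nu$-th powers of linear forms span the forms of degree $\nu$. So it suffices to prove $t^\nu R^N\subset\mathcal M$ for each nonzero linear form $t$.

Put $V=\mathbb C^n\times\mathbb P^{N-1}$ and $d=\dim V=n+N-1$. Choose polynomial generators of $\mathcal M$ which include all monomial vectors of some large degree. For each generator $u$, the form $\langle\lambda,u\rangle$ is a section of $\mathcal O_V(1)$. These sections define an ideal sheaf whose zeros lie in $\{0\}\times\mathbb P^{N-1}$. Let $\mu:\tilde V\to V$ be a projective resolution on which this ideal becomes $\mathcal O(-E)$, with $E$ an effective divisor. Let $\rho:\tilde V\to\mathbb C^n$ be the projection. The same sections generate the line bundle
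$$\mathcal H=\mu^*\mathcal O_V(1)\otimes\mathcal O(-E).$$

The fiber $\rho^{-1}(0)$ has dimension at most $d-1$. Hence $d$ general linear combinations $u_1,\dots,u_d$ of the generators generate $\mathcal H$ along this fiber. Since $\rho$ is proper, they generate $\mathcal H$ over an affine Zariski neighborhood $\Omega$ of $0$. We restrict $V$ and $\tilde V$ to $\Omega$.

Let $\mathcal M_0\subset\mathcal M$ be generated by $u_1,\dots,u_d$. For $x\in\Omega\setminus\{0\}$, no $\lambda\ne0$ annihilates all $u_i(x)$. Thus $\mathcal M_0$ has finite codimension. We may assume that $\mathcal M_0\ne R^N$.

Let $\Delta$ be the effective exceptional divisor defined by the Jacobian of $\mu$. We first prove that every prime divisor $\Gamma\subset\tilde V$ satisfies
$$\nu\operatorname{ord}_\Gamma t+\operatorname{ord}_\Gamma\Delta\ \ge\ d\operatorname{ord}_\Gamma E.\tag{3.2}$$
We may assume that $s=\operatorname{ord}_\Gamma E>0$. Then $\Gamma$ lies over the origin, so $\operatorname{ord}_\Gamma t\ge1$. After renumbering, $\mu(\Gamma)$ meets the chart $\lambda_1=1$. Complete $t$ to linear coordinates $t,y_2,\dots,y_n$ on $\mathbb C^n$, and write
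$$(z_2,\dots,z_d)=(y_2,\dots,y_n,\lambda_2,\dots,\lambda_N).$$

Let $\Lambda\subset R^N$ be the free $\mathbb C[t]_{(t)}$-module of rank $d$ with basis
$$e_1,\ y_2e_1,\dots,y_ne_1,\ e_2,\dots,e_N .$$
The submodule $\Lambda\cap\overline{\mathcal M}$ has codimension $\nu'\le\nu$ in $\Lambda$. It is therefore free of rank $d$. Pairing a basis of it with $\lambda$ gives nonzero rational functions $h_1,\dots,h_d$ such that
$$(h_1,\dots,h_d)^T=B(t)\,(1,z_2,\dots,z_d)^T .$$
Here $B(t)$ is a matrix over $\mathbb C[t]_{(t)}$, and $\det B(t)$ is $t^{\nu'}$ times a unit. The equations of integral dependence give $\operatorname{ord}_\Gamma h_i\ge s$ for all $i$.

Consider the rational $d$-form
$$\eta=dt\wedge\sum_{i=1}^d(-1)^{i-1}h_i\,dh_1\wedge\dots\wedge\widehat{dh_i}\wedge\dots\wedge dh_d .$$
Because of the factor $dt$, the derivatives of $B$ do not contribute. Hence
$$\eta=\det B(t)\;dt\wedge dz_2\wedge\dots\wedge dz_d,\qquad
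\operatorname{ord}_\Gamma\mu^*\eta=\nu'\operatorname{ord}_\Gamma t+\operatorname{ord}_\Gamma\Delta .$$
On the other hand, $\eta/(th_1\cdots h_d)$ is a sum of exterior products of logarithmic differentials. Such a product has at most a simple pole along $\Gamma$. Consequently,
$$\operatorname{ord}_\Gamma\mu^*\eta\ge\operatorname{ord}_\Gamma t+ds-1\ge ds,$$
which proves (3.2).

Next, let $\omega=\mu^*\mathcal O_V(-N)\otimes\mathcal O(\Delta)$ be the canonical bundle of $\tilde V$. Since $u_1,\dots,u_d$ generate $\mathcal H$, their Koszul complex
$$0\to\mathcal C_d\to\dots\to\mathcal C_1\to\mathcal C_0\to0,\qquad
\mathcal C_i=(\omega\otimes\mathcal H^{d-i})^{\oplus\binom di},$$
is exact. On the generic fiber of $\rho$, the bundle $\mathcal H$ is the pullback of $\mathcal O_{\mathbb P^{N-1}}(1)$, which is big. As $\Omega$ is affine, Remark 2.5(b) gives $H^{i-1}(\tilde V,\mathcal C_i)=0$ for $2\le i<d$. It also gives
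$$H^{d-1}(\tilde V,\mathcal C_d)=H^{d-1}(\Omega\times\mathbb P^{N-1},\mathcal O(-N))=0,$$
because $d-1>N-1$. It follows that $H^0(\mathcal C_1)\to H^0(\mathcal C_0)$ is surjective.

The sections of $\omega\otimes\mathcal H^j$ are the forms $p$ of degree $j-N$ in $\lambda$, with coefficients regular on $\Omega$, such that $\operatorname{div}(\mu^*p)+\Delta\ge jE$. By (3.2), $t^\nu p\in H^0(\mathcal C_0)$ for every form $p$ of degree $d-N=n-1$. Hence
$$t^\nu p=\sum_{i=1}^d\langle\lambda,u_i\rangle\,p_i$$
with forms $p_i$ of degree $n-2$. This says that $t^\nu$ annihilates $\operatorname{Sym}^{n-1}(R^N/\mathcal M_0)$. By Remark 2.5(c), $t^\nu R^N\subset\mathcal M_0\subset\mathcal M$. $\square$

**Example 3.4.** Let $N=1$ and $\mathcal M=(x_1^2,\dots,x_n^2)$. This ideal has codimension $2^n$, whereas $\overline{\mathcal M}=\mathfrak m^2$ has codimension $\nu=n+1$. Since $x_1\cdots x_n\notin\mathcal M$, the exponent in Proposition 3.3 cannot be lowered.

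In the following, $\mathcal P$ denotes the space of polynomial maps $\mathbb C^n\to\mathbb C^N$ of degree at most $\ell+1$.

**Proposition 3.5.** *There is a finite partition of $\mathcal P$ into smooth locally closed subvarieties $S$ such that, for every $T\in S$, the tangent space of $S$ at $T$ is contained in $\overline{\mathcal K_R(T)}$.*

*Proof.* Let $\kappa\supset\mathbb C$ be a field, and let $\delta$ be a $\mathbb C$-derivation of $\kappa$, acting on $\kappa[[\pi]]$ coefficientwise. We claim that
$$\delta w\in(\mathfrak g\otimes\kappa[[\pi]])\,w\qquad\text{for all }w\in\kappa[[\pi]]^N.\tag{3.3}$$
It suffices to consider one factor of $W$.

For a scalar $w$, the claim holds because $\delta$ does not decrease the order in $\pi$.

A symmetric matrix over $\kappa[[\pi]]$ can be written as $w=B\operatorname{diag}(d_i)B^T$ with $B$ invertible. Write $\delta d_i=2c_id_i$. Then $\delta w=Aw+wA^T$ for
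$$A=(\delta B)B^{-1}+B\operatorname{diag}(c_i)B^{-1}.$$

For a Lorentz factor, we may divide a nonzero $w$ by a power of $\pi$ and assume that $\beta(z,w)=1$ for some vector $z$ over $\kappa[[\pi]]$. Write $\delta\beta(w,w)=2c\,\beta(w,w)$ and put $p=\delta w-cw$, so that $\beta(p,w)=0$. The map
$$v\mapsto cv+\beta(z,v)p-\beta(p,v)z$$
is a scalar plus a $\beta$-skew map, and it sends $w$ to $\delta w$. This proves (3.3).

By Noetherian induction, it is enough to show that each irreducible closed subvariety $S\subset\mathcal P$ has the required property on a dense Zariski open subset. Let $\mathbb F=\mathbb C(S)$, and let $T\in\mathbb F[x]^N$ be the generic element of $S$. For a $\mathbb C$-derivation $\delta$ of $\mathbb F$, let $T^\delta$ be obtained by differentiating the coefficients of $T$. Let $I\subset\mathbb F[x,\lambda]$ be generated by the elements $\langle\lambda,\partial_iT\rangle$ and $\langle\lambda,AT\rangle$, $A\in\mathfrak g$.

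Let $\mathcal O$ be a discrete valuation ring between $\mathbb F[x,\lambda]$ and its fraction field. In characteristic zero, its completion is $\kappa[[\pi]]$ with a coefficient field $\kappa\supset\mathbb F$, and $\delta$ extends to $\kappa$. Regard the $x_i$ and $\lambda_i$ as elements of $\kappa[[\pi]]$. The chain rule gives
$$T^\delta(x)=\delta\big(T(x)\big)-T'(x)\,\delta x .$$
By (3.3), $\langle\lambda,T^\delta\rangle\in I\kappa[[\pi]]\cap\mathcal O=I\mathcal O$. By Remark 2.5(a), $\langle\lambda,T^\delta\rangle$ is integral over $I$.

Apply this to a basis of the derivations of $\mathbb F$, and write the coefficients of the resulting equations in terms of the generators of $I$. Only finitely many elements of $\mathbb F$ occur. On a dense open subset of $S$ they are all regular, $S$ is smooth, and the chosen derivations are vector fields spanning its tangent spaces. Specializing the equations at the points of this subset completes the proof. $\square$

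**Lemma 3.6** (cf. [18])**.** *Let $\Phi(z,a)$ be a $C^\infty$ map from a product of open subsets of real Euclidean spaces into a Euclidean space, and let $S$ be a $C^\infty$ submanifold of the target. Almost every $a$ has the following property: whenever $\Phi(z,a)\in S$, for every $\dot a$ there is $\dot z$ such that $\Phi'(z,a)(\dot z,\dot a)$ is tangent to $S$.*

*Proof.* Cover $S$ by countably many open sets in each of which it is the zero set of a submersion $\Psi$, and put $\Theta=\Psi\circ\Phi$. For each subset $J$ of the components of $\Theta$, let $S_J$ be the manifold on which these components vanish and have independent differentials. By Sard's theorem, almost every $a$ is a regular value of all the projections $S_J\ni(z,a)\mapsto a$.

At a zero $(z,a)$ of $\Theta$, choose $J$ indexing a basis of the rows of $\Theta'(z,a)$. Then $\ker\Theta'(z,a)$ is the tangent space of $S_J$, and so it projects onto the space of all $\dot a$. $\square$

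Fix a countable atlas of $X$. For each $\hat x\in X$ choose one of its charts containing $\hat x$, and translate $\hat x$ to the origin. Let $T\in\mathcal P$ be the Taylor polynomial of degree $\ell+1$ of (3.1) in these coordinates. Put
$$\mathcal M_{\hat x}=\mathcal K_R(T)+\mathfrak m^{\ell+1}R^N,\qquad
\nu(\hat x,\hat y)=\dim_{\mathbb C}R^N/\overline{\mathcal M_{\hat x}}.\tag{3.4}$$

**Proposition 3.7.** *For almost every $(L,b)$ and every $\hat y\in Y$,*
$$\sum_{\hat x\in X}\nu(\hat x,\hat y)\le\ell .$$

*Proof.* Fix $q\ge1$, a list of $q$ charts, and a list $S_1,\dots,S_q$ of strata from Proposition 3.5. Let $z$ consist of one point from each chart together with $\hat y$, and let $a=(L,b)$. Let $\Phi(z,a)\in\mathcal P^q$ be the list of the Taylor polynomials of (3.1) at these points. Apply Lemma 3.6 to $\Phi$ and $S_1\times\dots\times S_q$, regarded as a real manifold. There are countably many such choices, so almost every $a$ satisfies all the conclusions.

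Fix such an $a$, a level $\hat y$ and distinct points $\hat x_1,\dots,\hat x_q$. Taylor expansion at these points defines a homomorphism of $\mathbb C[x_1,\dots,x_r]$-modules
$$\Pi:\mathbb C[x_1,\dots,x_r]^N\to Q:=\bigoplus_{j=1}^qR^N/\overline{\mathcal M_{\hat x_j}},$$
where $x_1,\dots,x_r$ are now the coordinates of $\mathbb K^r$. It is surjective, because the points are distinct and $X$ is a submanifold of $\mathbb K^r$.

Let $(\dot L,\dot b)$ be arbitrary. Lemma 3.6 provides variations $\dot z_j$ of the points and a variation $\dot y$ of the level for which the derivative of $\Phi$ is tangent to the strata. The $j$-th component of this derivative is the Taylor polynomial at $\hat x_j$ of
$$P'\dot z_j+(\dot Lx-\dot y,\ \dot b).$$
It belongs to $\overline{\mathcal M_{\hat x_j}}$ by Proposition 3.5. The Taylor polynomial of $P'\dot z_j$ belongs to $\mathcal M_{\hat x_j}$. Therefore
$$\Pi(\dot Lx,\dot b)=\Pi(\dot y,0).\tag{3.5}$$

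Let $Q_0$ be the complex span of the images of the constant vectors $(v,0)$, $v\in Y$. Then $\dim Q_0\le\ell$. Taking $\dot L=0$ in (3.5), we see that $Q_0$ contains the images of all constant vectors. Taking $\dot Lx=x_iv$ and $\dot b=0$, we see that $x_iQ_0\subset Q_0$ for all $i$. Hence $Q_0=Q$, and $\dim Q\le\ell$. $\square$

**Theorem 3.8** (Bound for the Kuhn-Tucker order)**.** *For almost every $(L,b)$ and every $\hat y\in Y$,*
$$\sum_{\hat x\in X}o(\hat x,\hat y)\le\ell .$$

*Proof.* Take $(L,b)$ as in Proposition 3.7, and write $\nu=\nu(\hat x,\hat y)\le\ell$. Proposition 3.3 gives
$$\mathfrak m^\nu R^N\subset\mathcal K_R(T)+\mathfrak m^{\ell+1}R^N .$$
This inclusion concerns only polynomials modulo terms of degree at least $\ell+1$. If $\mathbb K=\mathbb R$, we may take real parts in it. The entries of $P-T$ and $P'-T'$ lie in $\mathfrak n^{\ell+1}$, so
$$\mathfrak n^\nu\mathcal E^N\subset\mathcal K(P)+\mathfrak n^{\nu+1}\mathcal E^N .$$
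The module $\mathfrak n^\nu\mathcal E^N$ is finitely generated. Nakayama's lemma gives $o(\hat x,\hat y)\le\nu$, and it remains to sum over $\hat x$. $\square$

## 4 Normal Forms and Higher-Order Kuhn-Tucker Optimality Conditions

Let $f:\mathbb R^n\to Y$ and $g:\mathbb R^n\to Z$ be $C^\infty$ maps, and put
$$F(x)=f(x)+Lx+C,\qquad G(x)=g(x)+b+D .$$
We study the problem
$$(\mathrm{VP}_{L,b})\qquad\min F(x),\qquad\text{s.t. }G(x)\cap(-D)\ne\emptyset,\ x\in\mathbb R^n .$$
A point $x$ is feasible exactly when $g(x)+b\in-D$. Given $\hat x$, we put $\hat y=f(\hat x)+L\hat x$ and define $P$ by (3.1).

**Definition 4.1.** A feasible point $\hat x$ is a local weak minimizer of $(\mathrm{VP}_{L,b})$ if $P(x)\notin(-\operatorname{int}C)\times(-D)$ for all $x$ near $\hat x$.

**Theorem 4.2** (Kuhn-Tucker normal form)**.** *For almost every $(L,b)$, the following holds at every $\hat x\in\mathbb R^n$. Let $T$ be the Taylor polynomial of $P$ at $\hat x$ of degree $\ell+1$. There are a local $C^\infty$ diffeomorphism $\varphi$ and a $C^\infty$ map $U$ with values in $\mathcal G$ such that, near $\hat x$,*
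$$P(\varphi(x))=U(x)\,T(x),\tag{4.1}$$
$$\varphi(x)=x+O(\|x-\hat x\|^2),\qquad U(x)=I+O(\|x-\hat x\|^2).$$
*The same holds with the Taylor polynomial of degree $o(\hat x,\hat y)+1$, and these orders sum to at most $\ell$ over all points with the same value $\hat y$.*

*Proof.* Take $(L,b)$ as in Theorem 3.8. We may assume $\hat x=0$. Let $j\ge o(\hat x,\hat y)$, and let $T$ be the Taylor polynomial of degree $j+1$. By Theorem 3.8, the choice $j=\ell$ is allowed. We use the homotopy method of [16] with
$$P_\tau=T+\tau(P-T),\qquad0\le\tau\le1 .$$

Fix $\tau_0\in[0,1]$. Let $\mathcal E'$ be the ring of smooth germs in $(x,\tau)$ at $(0,\tau_0)$. Let $\mathcal K'$ be the $\mathcal E'$-module generated by the vectors $\partial_{x_i}P_\tau$ and $AP_\tau$, $A\in\mathfrak g$. They differ from the corresponding generators of $\mathcal K(P)$ by elements of $\mathfrak n^{j+1}\mathcal E'^N$. Hence
$$\mathfrak n^j\mathcal E'^N\subset\mathcal K'+\mathfrak n^{j+1}\mathcal E'^N .$$
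By Nakayama's lemma, $\mathfrak n^j\mathcal E'^N\subset\mathcal K'$. Since $P-T\in\mathfrak n^{j+2}\mathcal E^N$, we obtain near $(0,\tau_0)$
$$P-T=-P_\tau'\,\xi+AP_\tau,\tag{4.2}$$
where $\xi(x,\tau)\in\mathbb R^n$ and $A(x,\tau)\in\mathfrak g$ are smooth and of order $O(\|x\|^2)$. A partition of unity in $\tau$ gives (4.2) near $\{0\}\times[0,1]$.

For $x$ near $0$, solve on $[0,1]$ the equations
$$\partial_\tau\varphi_\tau=\xi(\varphi_\tau,\tau),\quad\varphi_0(x)=x,\qquad
\partial_\tau U_\tau=A(\varphi_\tau,\tau)U_\tau,\quad U_0(x)=I .$$
Then $U_\tau(x)\in\mathcal G$, and both $\varphi_\tau(x)-x$ and $U_\tau(x)-I$ are $O(\|x\|^2)$. By (4.2),
$$\partial_\tau(P_\tau\circ\varphi_\tau)=A(\varphi_\tau,\tau)\,(P_\tau\circ\varphi_\tau).$$
Consequently, $P_\tau\circ\varphi_\tau=U_\tau T$. Taking $\tau=1$ gives (4.1). The bound for the sum is Theorem 3.8. $\square$

Write $T=(T_Y,T_Z)$ for the Taylor polynomial of degree $\ell+1$. The polynomial model of the problem is given by
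$$F_0(x)=\hat y+T_Y(x)+C,\qquad G_0(x)=T_Z(x)+D .$$
It carries the separated derivatives of all orders.

**Corollary 4.3.** *Let $(L,b)$ be as in Theorem 4.2, $\hat z\in G(\hat x)$ and $m\ge1$. There is a bijection $(u_i,v_i,w_i)_{i<m}\mapsto(\tilde u_i,\tilde v_i,\tilde w_i)_{i<m}$ of the lists of directions with the following property. For each list there are vectors $u_0,v_0,w_0$ such that, for all $u$,*
$$M^{(m)}F(\hat x,\hat y,\tilde u_1,\tilde v_1,\dots)(u+u_0)=M^{(m)}F_0(\hat x,\hat y,u_1,v_1,\dots)(u)+v_0,$$
$$M^{(m)}G(\hat x,\hat z,\tilde u_1,\tilde w_1,\dots)(u+u_0)=M^{(m)}G_0(\hat x,\hat z,u_1,w_1,\dots)(u)+w_0 .$$

*Proof.* The map $U$ is block diagonal, with blocks $U_Y$ and $U_Z$. The local diffeomorphism
$$\Psi(x,y,z)=\big(\varphi(x),\ \hat y+U_Y(x)(y-\hat y),\ U_Z(x)z\big)$$
fixes $(\hat x,\hat y,\hat z)$, and its derivative there is the identity. By (4.1), it locally maps $\operatorname{epi}F_0$ onto $\operatorname{epi}F$ in the variables $(x,y)$, and $\operatorname{epi}G_0$ onto $\operatorname{epi}G$ in the variables $(x,z)$.

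For $p(t)=(\hat x,\hat y,\hat z)+\sum_{i=1}^{m-1}t^i(u_i,v_i,w_i)$, Taylor's formula gives
$$\Psi(p(t)+t^m\zeta)=\tilde p(t)+t^m\big(\zeta+(u_0,v_0,w_0)\big)+o(t^m)$$
uniformly for bounded $\zeta$, where $\deg\tilde p<m$. The coefficients of $\tilde p$ form the new list, and $\Psi^{-1}$ gives the inverse correspondence. The first component of $\Psi$ depends on $x$ alone. So, for given $t_j\to0^+$, the sequences tending to $u$ in Definition 2.3 correspond to those tending to $u+u_0$. Both equalities follow. $\square$

We can now remove convexity from the sufficient condition. Let $\hat x$ be feasible, so that $0\in G(\hat x)$. For directions $u_1,\dots,u_{m-1}$ write
$$\mathsf F=M^{(m)}F(\hat x,\hat y,u_1,0,\dots,u_{m-1},0),\qquad
\mathsf G=M^{(m)}G(\hat x,0,u_1,0,\dots,u_{m-1},0).$$

**Theorem 4.4** (Kuhn-Tucker necessary and sufficient optimality condition)**.** *Suppose that $\operatorname{int}D\ne\emptyset$. For almost every $(L,b)$, a feasible point $\hat x$ is a local weak minimizer of $(\mathrm{VP}_{L,b})$ if and only if the following holds. For every $m\ge1$ and all $u_1,\dots,u_{m-1}$ such that $\mathsf F$ and $\mathsf G$ have nonempty graphs, there are $s^*\in C^*\setminus\{0\}$ and $k^*\in D^*$ with*
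$$s^*(v)+k^*(w)\ge0\qquad\text{for all }u\in\mathbb R^n,\ v\in\mathsf F(u),\ w\in\mathsf G(u).\tag{4.3}$$

*Proof.* The cone $-D$ is a finite union of $\mathcal G$-orbits. By Sard's theorem, $g+b$ is transversal to all of them for almost every $b$. Then, at each feasible $x$,
$$g(x)+b+g'(x)\zeta\in-\operatorname{int}D\quad\text{for some }\zeta\in\mathbb R^n.\tag{4.4}$$
Otherwise, separation would give a nonzero element of $D^*$ annihilating $g(x)+b$ and the range of $g'(x)$. By Remark 2.2, this contradicts transversality. Take $(L,b)$ satisfying (4.4) and Theorem 4.2.

*Necessity.* We follow the separation argument of [24]. Put $\gamma(t)=\hat x+\sum_{i=1}^{m-1}t^iu_i$. Since $P$ is smooth, $\mathsf F(u)\times\mathsf G(u)=P'(\hat x)u+Q$, where
$$Q=\{q\in W:\operatorname{dist}(t^mq-P(\gamma(t)),K)=o(t^m)\text{ as }t\to0^+\}.$$
The set $Q$ is nonempty and convex. Multiplying $t^mq-P(\gamma(t))$ by $1+\alpha t^m$, $\alpha\in\mathbb R$, shows that $Q+\mathbb RP(\hat x)=Q$.

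If $P'(\hat x)u+Q$ met $-\operatorname{int}K$, then $P(\gamma(t)+t^mu)\in-\operatorname{int}K$ for small $t>0$, contrary to local weak minimality. Hence some nonzero $(s^*,k^*)\in K^*$ is nonnegative on $P'(\hat x)\mathbb R^n+Q$. This is (4.3). The same functional vanishes on $P(\hat x)$ and on the range of $P'(\hat x)$. Thus $s^*=0$ would contradict (4.4).

*Sufficiency.* Suppose that $\hat x$ is not a local weak minimizer. By (4.4), every feasible point is a limit of strictly feasible points. So $\hat x$ lies in the closure of $P^{-1}(-\operatorname{int}K)$. By (4.1), it also lies in the closure of the semialgebraic set $T^{-1}(-\operatorname{int}K)$.

The curve selection lemma [2] gives an analytic semialgebraic curve $\gamma_0$ with $\gamma_0(0)=\hat x$ and $T(\gamma_0(t))\in-\operatorname{int}K$ for small $t>0$. The distance from $T(\gamma_0(t))$ to the complement of $-K$ is a positive semialgebraic function. It is therefore at least $t^{m-1}$ for some $m$ and all small $t>0$. By (4.1), the corresponding distance for $P(\varphi(\gamma_0(t)))$ is at least $t^{m-1}/2$.

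Let $u_1,\dots,u_{m-1}$ be the Taylor coefficients of the $C^\infty$ curve $\varphi\circ\gamma_0$. Changes of order $t^m$ do not move $P(\varphi(\gamma_0(t)))$ out of $-K$. Hence $\mathsf F(u)=Y$ and $\mathsf G(u)=Z$ for every $u$, and (4.3) fails for every $s^*\ne0$. $\square$

The perturbation cannot be omitted from Theorems 4.2 and 4.4, as the unconstrained objective $-e^{-1/x^2}$ shows at $x=0$. The next example shows that the degree $\ell+1$ is needed for an open set of perturbations.

**Example 4.5.** Let $C=\mathbb R^\ell_+$, with no constraint. For $x=(z_1,\dots,z_{\ell-1},s)\in\mathbb R^\ell$ put
$$f(x)=\Big(z_1,\dots,z_{\ell-1},\ -s^{\ell+1}+\sum_{i=1}^{\ell-1}z_i(s^i-1)\Big).$$
For small $L$, the first $\ell-1$ components of $f+L$ can be written as $B\zeta$, where $\zeta=z+sa$, and $B\to I$, $a\to0$ as $L\to0$. In the coordinates $(\zeta,s)$, the last component is
$$-s^{\ell+1}+\sum_{i=1}^{\ell-1}\zeta_i(s^i-1+\varepsilon_i)+p(s).$$
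Here $\deg p\le\ell$, and $\varepsilon_i\to0$, $p\to0$ as $L\to0$.

Let $(\ell+1)\hat s$ be the coefficient of $s^\ell$ in $p$. By matching the coefficients of $s,\dots,s^{\ell-1}$, choose $\hat\zeta$ so that on the line $\zeta=\hat\zeta$ the last component equals $-(s-\hat s)^{\ell+1}$ plus a constant. The resulting point $\hat x$ tends to $0$ with $L$. It is not a local weak minimizer: one may increase $s$ and then decrease all components of $B\zeta$ slightly.

In the Taylor polynomial of degree $\ell$ at $\hat x$, the last component is constant on the line $\zeta=\hat\zeta$. Near $\hat x$, it is strictly decreasing in each component of $B\zeta$. So $\hat x$ is a local weak minimizer of this polynomial. Since (4.1) preserves local weak minimality, it fails in degree $\ell$ for every small $L$.

## 5 Fibers of General Projections

In this section $\mathbb K=\mathbb C$. A nonempty finite subscheme $\mathcal Z\subset\mathbb P^r$ has Castelnuovo-Mumford regularity $\operatorname{reg}\mathcal Z\le m$ exactly when the forms of degree $m-1$ map onto $H^0(\mathcal O_{\mathcal Z}(m-1))$.

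When $\ell=n+c$, every point of $X$ has at least $c$ independent multipliers annihilating the derivative of the objective. This improves the count in Proposition 3.7 by the factor $c$ and proves [1, Conjecture 1.3].

**Theorem 5.1** (Beheshti-Eisenbud regularity conjecture)**.** *Let $\mathcal X\subset\mathbb P^r$ be a smooth complex projective variety of dimension $n\ge1$, and let $c\ge1$. Every nonempty scheme-theoretic fiber $\mathcal Z$ of a general linear projection $\mathcal X\to\mathbb P^{n+c}$ satisfies*
$$\operatorname{reg}\mathcal Z\le\frac nc+1 .$$

*Proof.* Put $\ell=n+c$ and $m=\lfloor\ell/c\rfloor$. First let $X\subset\mathbb C^r$ be the part of $\mathcal X$ in an affine chart. Apply Proposition 3.7 with $f=0$, $Z=\{0\}$ and $\mathfrak g$ the diagonal matrices. Fix a map $L$ for which its conclusion holds, and consider a fiber $\mathcal Z=\{x\in X:Lx=\hat y\}$.

For $p\in\mathcal Z$, let $T=(T_1,\dots,T_\ell)$ be the Taylor polynomial used in (3.4), and put
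$$I=(T_1,\dots,T_\ell)+\mathfrak m^{\ell+1}\subset R,\qquad k_p=\dim_{\mathbb C}R/\overline I .$$
Then $k_p\ge1$ and $\mathcal M_p\subset T'R^n+IR^\ell$. We claim that
$$c\,k_p\le\nu(p,\hat y).\tag{5.1}$$

By Remark 2.5(a), there are discrete valuation rings $\mathcal O_1,\dots,\mathcal O_q$ containing $R$ such that $\overline I=R\cap\bigcap_iI\mathcal O_i$. The matrix $T'$ has size $\ell\times n$. By the Smith normal form, there are surjective linear maps $\theta_i:\mathcal O_i^\ell\to\mathcal O_i^c$ with $\theta_iT'=0$.

For a complex $\ell\times c$ matrix $B$, the residue of $\det(\theta_iB)$ is a nonzero polynomial in the entries of $B$, with coefficients in the residue field of $\mathcal O_i$. Hence we can choose $B$ so that every $\theta_iB$ is invertible over $\mathcal O_i$.

Suppose that $v\in R^c$ and $Bv\in\overline{\mathcal M_p}$. Substitute a row of $\theta_i$ for $\lambda$ in an equation of integral dependence for $\langle\lambda,Bv\rangle$. Since $\theta_i\mathcal M_p\subset I\mathcal O_i^c$, every component of $\theta_iBv$ is integral over $I\mathcal O_i$, and so belongs to $I\mathcal O_i$. Thus $v\in I\mathcal O_i^c$ for all $i$, that is, $v\in\overline IR^c$. Therefore the kernel of the map $R^c\to R^\ell/\overline{\mathcal M_p}$ induced by $B$ is contained in $\overline IR^c$. This proves (5.1).

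By (5.1) and Proposition 3.7,
$$\sum_{p\in\mathcal Z}k_p\le m.\tag{5.2}$$
Proposition 3.3 with $N=1$ gives $\mathfrak m^{k_p}\subset I$. Since $k_p\le\ell$, Nakayama's lemma shows, as in Theorem 3.8, that $\mathfrak n^{k_p}$ is contained in the ideal of $\mathcal Z$ at $p$. Hence the coordinate ring of $\mathcal Z$ is a quotient of
$$\bigoplus_{p\in\mathcal Z}\mathbb C[x_1,\dots,x_r]/\mathfrak m_p^{k_p},\tag{5.3}$$
where $\mathfrak m_p$ is the ideal of the point $p$.

Fix $p$. For each $p'\ne p$ in $\mathcal Z$, choose an affine function $l_{p'}$ vanishing at $p'$ but not at $p$. The products of $\prod_{p'\ne p}l_{p'}^{k_{p'}}$ with the polynomials of degree less than $k_p$ span the $p$-th summand of (5.3) and vanish in the others. By (5.2), they have degree at most $m-1$. Consequently, $\operatorname{reg}\mathcal Z\le m$.

It remains to pass to projective space. Projections are given by lists $\sigma=(\sigma_0,\dots,\sigma_\ell)$ of linear forms without a common zero on $\mathcal X$. Such lists form a nonempty Zariski open set $\Sigma$, and the universal projection $\pi:\Sigma\times\mathcal X\to\Sigma\times\mathbb P^\ell$ is finite. The points whose fibers have regularity greater than $m$ form the support of the cokernel of
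$$H^0(\mathbb P^r,\mathcal O(m-1))\otimes\mathcal O_{\Sigma\times\mathbb P^\ell}\to\pi_*\mathcal O_{\Sigma\times\mathcal X}(m-1).$$
This support is Zariski closed, and so is its image $\Sigma'\subset\Sigma$.

Write $\Sigma'=\bigcup_i\Sigma_i'$, where $\Sigma_i'$ is the constructible set of projections having such a fiber in $\{\sigma_i\ne0\}$. For fixed $\sigma_i\ne0$, the ratios $\sigma_j/\sigma_i$, $j\ne i$, form an arbitrary affine map $\mathbb C^r\to\mathbb C^\ell$. Its constant term can be absorbed in $\hat y$. By the affine case and Fubini's theorem, each $\Sigma_i'$ has measure zero. Thus $\Sigma'$ is a proper Zariski closed subset of $\Sigma$. $\square$

**Remark 5.2.** The construction of $\Sigma'$ commutes with field extension. So, by the Lefschetz principle, Theorem 5.1 holds over every algebraically closed field of characteristic zero. For $c=1$ the bound is attained in every dimension [1].

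Beheshti and Eisenbud also point out in the introduction of [1] that their conjecture, combined with the projection method of Lazarsfeld and Kwak, implies
$$\operatorname{reg}\mathcal X\le\deg\mathcal X-\operatorname{codim}\mathcal X+1+\sum_{i=3}^{n+1}(i-2)\binom{r-n-2+i}{i}$$
for smooth nondegenerate $\mathcal X\subset\mathbb P^r$. With this quoted implication, Theorem 5.1 gives the Eisenbud-Goto bound for smooth varieties up to an additive constant depending only on $n$ and $r$.

## 6 Conclusions

For almost every linear perturbation of the objective and shift of the constraint, the Kuhn-Tucker orders at each level sum to at most the dimension $\ell$ of the objective space. The decisive property is
$$\mathfrak m^{\dim R^N/\overline{\mathcal M}}\,R^N\subset\mathcal M$$
for submodules of finite codimension, established in Proposition 3.3. It converts a bound for an integral closure into exact identities. From these we obtained a normal form of the optimal degree $\ell+1$, a necessary and sufficient higher-order Kuhn-Tucker condition with separated derivatives when $\operatorname{int}D\ne\emptyset$, and the regularity bound for fibers of general projections.

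The optimization results concern finite-dimensional problems whose set-valued maps are $C^\infty$ maps plus the cones of Section 2. General set-valued maps and other cones are not covered.

## References

[1] R. Beheshti and D. Eisenbud, Fibers of generic projections, *Compos. Math.* 146 (2010) 435–456. Numbering as in arXiv:0806.1928.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J. Briançon and H. Skoda, Sur la clôture intégrale d'un idéal de germes de fonctions holomorphes en un point de $\mathbb C^n$, *C. R. Acad. Sci. Paris Sér. A* 278 (1974) 949–951.

[4] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016) 513–534.

[5] L. Ein and R. Lazarsfeld, A geometric effective Nullstellensatz, *Invent. Math.* 137 (1999) 427–448.

[6] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, New York, 1995.

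[7] T. Gaffney, Integral closure of modules and Whitney equisingularity, *Invent. Math.* 107 (1992) 301–322.

[8] N. Hamada, K. Hayano and H. Teramoto, Characterization of generic parameter families of constraint mappings in optimization, arXiv:2407.12333, 2024.

[9] N. Hamada and S. Ichiki, Simpliciality of strongly convex problems, arXiv:1912.09328, 2019.

[10] C. Huneke and I. Swanson, *Integral Closure of Ideals, Rings, and Modules*, Cambridge University Press, Cambridge, 2006.

[11] J. Jahn, A.A. Khan and P. Zeilinger, Second-order optimality conditions in set optimization, *J. Optim. Theory Appl.* 125 (2005) 331–347.

[12] H.Th. Jongen, P. Jonker and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, Dordrecht, 2000.

[13] Y. Kawamata, K. Matsuda and K. Matsuki, Introduction to the minimal model problem, *Adv. Stud. Pure Math.* 10 (1987) 283–360.

[14] S.J. Li, K.L. Teo and X.Q. Yang, Higher-order optimality conditions for set-valued optimization, *J. Optim. Theory Appl.* 137 (2008) 533–553.

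[15] J. Lipman, Adjoints of ideals in regular local rings, *Math. Res. Lett.* 1 (1994) 739–755.

[16] J.N. Mather, Stability of $C^\infty$ mappings III, IV, *Publ. Math. Inst. Hautes Études Sci.* 35 (1968) 127–156; 37 (1969) 223–248.

[17] J.N. Mather, Stability of $C^\infty$ mappings VI: The nice dimensions, in: *Lecture Notes in Math.* 192, Springer, Berlin, 1971, pp. 207–253.

[18] J.N. Mather, Generic projections, *Ann. of Math.* 98 (1973) 226–245.

[19] Z. Ran, The (dimension+2)-secant lemma, *Invent. Math.* 106 (1991) 65–71.

[20] S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in: *Dynamical Systems*, Academic Press, New York, 1973, pp. 531–544.

[21] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979) 425–430.

[22] B. Teissier, The hunting of invariants in the geometry of discriminants, in: *Real and Complex Singularities (Oslo, 1976)*, Sijthoff and Noordhoff, Alphen aan den Rijn, 1977, pp. 565–678.

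[23] Y.H. Wan, On the algebraic criteria for local Pareto optima. II, *Trans. Amer. Math. Soc.* 245 (1978) 385–397.

[24] Y. Xu and Z. Peng, Higher-order Kuhn-Tucker optimality conditions for set-valued optimization, *Pac. J. Optim.* 14 (2018) 349–367.
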